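# Finding the stationary states of Markov chains from matrix-vector products at a superlinear rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Google problem, Power Method, stochastic matrices, superlinear convergence, randomized methods, lower complexity bounds

**Abstract.** In this paper, we study how accurately the stationary state of a column-stochastic $n\times n$ matrix $A$ can be found from $N$ products $x\mapsto Ax$. We count only these products and assume exact arithmetic. If the minimal elements of the rows sum to at least $\alpha$, the Reduced Power Method of Nesterov and Nemirovski has 1-norm error at most $2(1-\alpha)^{N+1}$. Under a weaker assumption, with $\alpha$ known, we give a randomized method whose error is at most $\left(C\ln^7(2n/\alpha)/N\right)^{N/2}$ with high probability. For $n\geqslant 4(N+1)$, we show that no randomized method can guarantee an error below $\left(c(1-\alpha)^2/N\right)^{(N+1)/2}$, even with access to $A^T$. Thus, for such $n$ and $\alpha\leqslant 1/2$, the best average contraction factor per product is $N^{-1/2}$, up to a power of $\ln(2n/\alpha)$.

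## 1. Introduction

### 1.1. Motivation

The standard iterative methods for finding the stationary state $x^*$ of a Markov chain use its column-stochastic matrix $A$ through the products $x\mapsto Ax$. Nesterov and Nemirovski [11] gave a verifiable condition for their fast convergence. If the minimal elements of the rows of $A$ sum to at least $\alpha\in(0,1)$, then after $N$ products their Reduced Power Method (RPM) returns a point $\tilde x_N$ with

$$\|\tilde x_N-x^*\|_1\leqslant 2(1-\alpha)^{N+1}. \tag{1.1}$$

This estimate is the quantitative content of Theorem 1 in [11]. The matrices in question are exactly the *Google matrices* $A=(1-\alpha)\bar A+\alpha ue^T$, where $\bar A$ is stochastic, $u$ is a probability vector, and $e$ is the vector of ones. We ask for the best rate that can replace (1.1).

Several later results bear on this question. If the entries of $A$ are given explicitly, the problem can be solved in almost linear, and even nearly linear, time by directed Laplacian solvers [4,5]. These solvers work with individual edges. In the black-box setting, polylogarithmically many products suffice to recover a preconditioner for an *undirected* Laplacian [8]. For general linear systems there is no such shortcut: without the transpose, $n/2$ products may be needed even for an orthogonal matrix [6] (see [3] for refinements in terms of the spectrum). Finally, rates of the form $(K/N)^{N/2}$ are known for quasi-Newton methods. There, either $K$ is at least of order $n$ in the worst case [14], or a good initial approximation of the matrix is assumed [9]. Note that $n$ products reveal the whole matrix.

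In this paper, we show that stochastic matrices admit such a rate with a *polylogarithmic* $K$. We need neither reversibility nor products with $A^T$. Define

$$\gamma(A)=\min\{\|h-Ah\|_1:\ \langle e,h\rangle=0,\ \|h\|_1=1\}.$$

This value is positive exactly when the stationary state is unique. Our only assumption is that we know some $\alpha\in(0,1)$ with

$$\gamma(A)\geqslant\alpha. \tag{1.2}$$

It holds whenever $\|Ah\|_1\leqslant(1-\alpha)\|h\|_1$ for all $h$ with zero sum. Hence it covers the Google matrices, and also the condition $\mu(A)\geqslant\alpha$ of Section 5 in [11].

Let $\mathcal E_N(n,\alpha)$ be the infimum of the 1-norm errors that a randomized method with at most $N$ products can guarantee, with probability at least $2/3$, for every matrix satisfying (1.2). Put $\ell=\ln(2n/\alpha)$. Our main result is that, with absolute constants $c,C>0$,

$$\left(\frac{c(1-\alpha)^2}{N}\right)^{(N+1)/2}\leqslant\ \mathcal E_N(n,\alpha)\ \leqslant\left(\frac{C\ell^7}{N}\right)^{N/2}. \tag{1.3}$$

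The upper bound holds for all $N\geqslant1$, and the lower bound holds for $n\geqslant4(N+1)$. When $\alpha\leqslant1/2$ and $\ln(1/\epsilon)$ is at most $n$ but grows faster than every power of $\ell$, it follows that accuracy $\epsilon$ costs exactly

$$(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$

products. The estimate for RPM is $\frac1\alpha\ln\frac2\epsilon$.

These are results on the number of products, in exact arithmetic. The remaining work of our method is polynomial in $n$ and $\ell$, but much larger than that of RPM. The upper bound in (1.3) is informative only for $N>C\ell^7$. We show that some dependence on $n$ is necessary, but we do not determine the best power of $\ell$.

### 1.2. Contents

In Section 2 we prove our main tool. If a stochastic matrix agrees with $P$ on a few random combinations of the columns of a matrix $X$, then it nearly agrees with $P$ on all of $X$. The error is a small fraction of the *residual* $X-PX$, which can be much smaller than $X$. In Section 3 we use this fact to construct approximate inverses for the damped systems. In Section 4 we present the resulting Fitted Power Method and prove the upper bound in (1.3). Section 5 contains the lower bounds.

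### 1.3. Notation

We assume $n\geqslant2$. We write $e_j$ for the coordinate vectors, $\Delta_n$ for the standard simplex, $\mathcal P_n$ for the set of column-stochastic $n\times n$ matrices, and $E_0=\{h\in R^n:\langle e,h\rangle=0\}$. Inequalities between vectors are coordinatewise. The $i$th coordinate of a vector $x$ is $x^{(i)}$. The $i$th row of a matrix $X$, viewed as a vector, is $X^{(i)}$.

For matrices, $\|\cdot\|_1$ is the operator norm induced by the 1-norm. We also use the norm

$$\|X\|=\sum_{i}\|X^{(i)}\|_2 .$$

Clearly,

$$\|TX\|\leqslant\|T\|_1\|X\|,\qquad \|X\|_1\leqslant\|X\|.$$

A *Gaussian* vector or matrix has independent standard normal entries. A *product* means a multiplication of $A$ by a vector. All constants in $O(\cdot)$ are absolute. Finally, $\tau=\sqrt{2\ln(6n)}$.

## 2. Fitting a stochastic matrix to random test vectors

We need two standard facts. The first is Gaussian concentration [10]. If $g$ is Gaussian and $f$ is 1-Lipschitz, then

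$$\Pr\{f(g)\leqslant \mathbb Ef(g)-t\}\leqslant\exp(-t^2/2),\qquad t\geqslant0. \tag{2.1}$$

The second is Gordon's min–max comparison inequality [7], in the following form. Let $G\in R^{n\times k}$, $g\in R^n$ and $g'\in R^k$ be Gaussian, and let $\psi$ be continuous on the unit sphere of $R^n$. Then

$$\mathbb E\min_{\|v\|_2=1}\left[\|G^Tv\|_2+\psi(v)\right]\geqslant \mathbb E\|g'\|_2+\mathbb E\min_{\|v\|_2=1}\left[\psi(v)-\langle g,v\rangle\right]. \tag{2.2}$$

Recall also that $\sqrt{k-1}\leqslant\mathbb E\|g'\|_2\leqslant\sqrt k$. The next lemma is a variant of the usual application of (2.2) to recovery from Gaussian measurements (compare with [2]).

**Lemma 1.** *Let $K\subset R^n$ be a compact set of Gaussian measure at least $p\in(0,\frac12]$. Let $G\in R^{n\times k}$ be Gaussian, with $k\geqslant128\ln(1/p)$. Then, with probability at least $1-\exp(-k/32)$,*

$$\tfrac12\sqrt k\,\|v\|_2\leqslant\|G^Tv\|_2+\max_{y\in K}\langle y,v\rangle\qquad\text{for all }v\in R^n.$$

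**Proof.** Put $\psi(v)=\max_{y\in K}\langle y,v\rangle$. For a unit vector $v$, we have $\psi(v)-\langle g,v\rangle\geqslant-\operatorname{dist}(g,K)$. This distance vanishes with probability at least $p$. Hence, by (2.1),

$$\mathbb E\operatorname{dist}(g,K)\leqslant\sqrt{2\ln(1/p)}\leqslant\tfrac18\sqrt k.$$

So the left-hand side of (2.2) is at least $\sqrt{k-1}-\frac18\sqrt k\geqslant\frac34\sqrt k$. The minimum on that side is a 1-Lipschitz function of the entries of $G$. It remains to apply (2.1) with $t=\frac14\sqrt k$ and use homogeneity in $v$. □

Now we construct a common upper bound $h$ for many vectors $Xy$. Each of its coordinates must be almost attained with a probability that is not too small.

**Lemma 2.** *Let $X,Y\in R^{n\times n}$, $\eta\in(0,1]$, and $p=\eta/(12n\tau)$. There exist $h\in R^n$ and compact sets $K_1,\dots,K_n\subset R^n$, each of Gaussian measure at least $p$, such that every $y\in K_i$ satisfies*

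$$Xy\leqslant h,\qquad (Xy)^{(i)}\geqslant h^{(i)}-\eta\|X^{(i)}\|_2,\qquad (Yy)^{(i)}\leqslant\tau\|Y^{(i)}\|_2. \tag{2.3}$$

**Proof.** Let $K_0$ consist of the vectors $y$ with $\|y\|_2\leqslant2\sqrt n$ and

$$|(Xy)^{(i)}|\leqslant\tau\|X^{(i)}\|_2,\qquad (Yy)^{(i)}\leqslant\tau\|Y^{(i)}\|_2,\qquad i=1,\dots,n.$$

For a Gaussian $y$, the norm constraint fails with probability at most $\frac14$. Each of the $3n$ linear constraints fails with probability at most $\frac12\exp(-\tau^2/2)=\frac1{12n}$. So $K_0$ has measure at least $\frac12$. Define

$$K(h)=\{y\in K_0: Xy\leqslant h\},\qquad K_i(h)=\{y\in K(h):(Xy)^{(i)}\geqslant h^{(i)}-\eta\|X^{(i)}\|_2\}.$$

Start from $h^{(i)}=\tau\|X^{(i)}\|_2$, so that $K(h)=K_0$. As long as some $K_i(h)$ has measure less than $p$, select such an index $i$ and decrease $h^{(i)}$ by $\eta\|X^{(i)}\|_2$. Each step removes from $K(h)$ a set of measure less than $p$.

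Suppose that the process makes $s=\lfloor2n\tau/\eta\rfloor+1$ steps. Since $sp\leqslant\frac14$, the measure of $K(h)$ stays at least $\frac14>p$ throughout these steps. A zero row of $X$ is therefore never selected, because for such a row $K_i(h)=K(h)$. Further, $K(h)$ is nonempty, which implies $h^{(i)}\geqslant-\tau\|X^{(i)}\|_2$. So each index has been selected at most $2\tau/\eta$ times, contrary to the choice of $s$. Thus the process stops, and we can take $K_i=K_i(h)$. □

Combining these lemmas, we obtain our main tool.

**Lemma 3.** *Let $P\in\mathcal P_n$, $X\in R^{n\times n}$, and $\eta\in(0,1]$. Let $G\in R^{n\times k}$ be Gaussian, with $k\geqslant128\ln(12n\tau/\eta)$. Then, with probability at least $1-2n\exp(-k/32)$, we have $\|XG\|\leqslant2\sqrt k\|X\|$ and, simultaneously for all $Q\in\mathcal P_n$,*

$$\|(Q-P)X\|\leqslant\frac2{\sqrt k}\Big(\|(Q-P)XG\|+\tau\|X-PX\|+\eta\|X\|\Big). \tag{2.4}$$

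**Proof.** By (2.1), the inequality $\|G^TX^{(i)}\|_2\leqslant2\sqrt k\|X^{(i)}\|_2$ fails with probability at most $\exp(-k/2)$. Summation over the rows gives the first claim.

Apply Lemma 2 with $Y=X-PX$. The sets $K_i$ depend neither on $G$ nor on $Q$. With probability at least $1-n\exp(-k/32)$, the conclusion of Lemma 1 holds for all of them.

Take any $Q\in\mathcal P_n$, and put $D=(Q-P)X=QX-X+Y$. For $y\in K_i$, we have $QXy\leqslant Qh$, since $Q$ is nonnegative. Hence, by (2.3),

$$\langle y,D^{(i)}\rangle\leqslant(Qh-h)^{(i)}+\eta\|X^{(i)}\|_2+\tau\|Y^{(i)}\|_2 .$$

Lemma 1 now gives

$$\tfrac12\sqrt k\,\|D^{(i)}\|_2\leqslant\|(DG)^{(i)}\|_2+(Qh-h)^{(i)}+\eta\|X^{(i)}\|_2+\tau\|Y^{(i)}\|_2 .$$

Sum these inequalities over $i$. The vector $h$ disappears, because $\langle e,Qh-h\rangle=0$. □

Note that $k$ depends only logarithmically on $\eta$. The vector $h$ and the sets $K_i$ are used only in the proof.

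## 3. Approximate inverses for the damped systems

From now on, we fix

$$J=\lceil\log_2(16n/\alpha)\rceil,\qquad m=15J,\qquad\zeta=2^{-5J}.$$

Then $J\geqslant5$, and $J$, $m$ and $\tau^2$ are all $O(\ell)$. For $j=0,\dots,J$, define

$$L=I-A,\qquad M_j=2^{-j}I+L,\qquad P_j=2^{-j}M_j^{-1}.$$

With $\alpha_j=1/(1+2^j)$, we have $P_j=\alpha_j\sum_{t\geqslant0}(1-\alpha_j)^tA^t$. Thus $P_j$ is stochastic. It is the solution operator of the Google problem with damping coefficient $\alpha_j$ (see (2.6) in [11]). We will use the identities

$$LM_j^{-1}=I-P_j,\qquad M_j^{-1}=M_{j-1}^{-1}(I+P_j)\quad(j\geqslant1). \tag{3.1}$$

The second one implies

$$M_s^{-1}=P_0(I+P_1)\cdots(I+P_s).$$

This is a resolvent form of the repeated squaring used in Laplacian solvers [5,13]. Those solvers sparsify explicitly given matrices. We instead fit each factor to its action on a few random vectors.

A *solver of level $j$* is a procedure that computes $\tilde P_jb$ for any $b\in R^n$ with at most $m$ products, where $\tilde P_j$ is a fixed matrix satisfying

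$$\|\tilde P_j-P_j\|_1\leqslant\zeta.$$

Assume that solvers of levels $0,\dots,s$ are available, with $s\leqslant J$. Let $R$ be an $n\times n$ matrix that we can apply to a vector with at most $m$ products. For $\delta\in[2^{-J},1]$, consider the following scheme.

**Scheme $\mathrm{FIT}(s,R,\delta)$.** Set $k=\lceil(48\tau(J+1)/\delta)^2\rceil$ and $X_s=R$. For $j=s,s-1,\dots,0$:

1. Draw a new Gaussian matrix $G_j\in R^{n\times k}$. Compute $V_j=X_jG_j$ and $\tilde P_jV_j$.
2. Find $Q_j\in\mathcal P_n$ that minimizes $\|QV_j-\tilde P_jV_j\|$ over $Q\in\mathcal P_n$, up to an additive error $\zeta\|V_j\|$.
3. If $j\geqslant1$, define $X_{j-1}=(I+Q_j)X_j$.

Return $B=Q_0(I+Q_1)\cdots(I+Q_s)$.

The matrices $X_j$ are never formed. They are applied to vectors through $R$ and the known matrices $Q_i$. Step 2 is a second-order cone program and requires no products. The output $B$ is an explicit matrix, and

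$$e^TB=2^se^T. \tag{3.2}$$

**Lemma 4.** *Under the above assumptions, $\mathrm{FIT}(s,R,\delta)$ uses $O(\ell^5/\delta^2)$ products. With probability at least $1-2^{-5J}$,*

$$\|R-M_sBR\|\leqslant\delta\|R\|. \tag{3.3}$$

**Proof.** The number of products is at most $2mk(J+1)$.

At step $j$, condition on the preceding steps and apply Lemma 3 to $P_j$, $X_j$ and $G_j$, with $\eta=2^{-J}$. Its assumption on $k$ holds, since $\ln(12n\tau2^J)\leqslant\tau+2J$. The total probability of failure is at most $2n(J+1)\exp(-k/32)\leqslant2^{-5J}$. Assume that no failure occurs.

The matrix $P_j$ is feasible in Step 2, with objective value at most $\zeta\|V_j\|$. Therefore,

$$\|(Q_j-P_j)V_j\|\leqslant3\zeta\|V_j\|\leqslant6\zeta\sqrt k\,\|X_j\|.$$

Denote $D_j=(Q_j-P_j)X_j$. Since $\|X_j\|\leqslant2^J\|R\|$, inequality (2.4) gives

$$\|D_j\|\leqslant12\cdot2^{-4J}\|R\|+\frac2{\sqrt k}\Big(\tau\|X_j-P_jX_j\|+\|R\|\Big). \tag{3.4}$$

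On the other hand, $X_{j-1}=(I+P_j)X_j+D_j$. Hence, by (3.1),

$$M_j^{-1}X_j=M_s^{-1}R+\sum_{i=j+1}^sM_{i-1}^{-1}D_i. \tag{3.5}$$

Let us prove by downward induction that

$$\|D_j\|\leqslant\frac{\delta}{3(J+1)}\|R\|. \tag{3.6}$$

Assume this for all indices greater than $j$. Multiply (3.5) by $L$. Since $\|LM_i^{-1}\|_1=\|I-P_i\|_1\leqslant2$, we obtain

$$\|X_j-P_jX_j\|\leqslant2\|R\|+2\sum_{i>j}\|D_i\|\leqslant3\|R\|.$$

So the right-hand side of (3.4) is at most $(12\cdot2^{-4J}+8\tau/\sqrt k)\|R\|$. Each term in parentheses is at most $\delta/(6(J+1))$. This proves (3.6).

Finally, $BR=Q_0X_0=M_0^{-1}X_0+D_0$. Using (3.5) with $j=0$, we get

$$M_sBR-R=M_sD_0+\sum_{i=1}^sM_sM_{i-1}^{-1}D_i .$$

Here $\|M_s\|_1\leqslant3$. For $i\leqslant s$, the matrix $M_sM_i^{-1}=I-(1-2^{i-s})P_i$ has 1-norm at most 2. Thus (3.3) follows from (3.6). □

We call a run of FIT *successful* if (3.3) holds. For later use, note that the error $F=R-M_sBR$ satisfies

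$$2^{-s}BR=P_s(R-F). \tag{3.7}$$

It remains to construct the solvers. We do this by halving the diagonal shift step by step (a similar continuation is used in [8]).

**Lemma 5.** *There is a procedure that makes $mJ$ calls of FIT and $O(\ell^7)$ products. If all the calls are successful, it produces solvers of all levels $0,\dots,J$.*

**Proof.** Fix $j$. Given explicit matrices $B_1,\dots,B_m$, define

$$R_0=I,\qquad R_t=(I-M_jB_t)R_{t-1},\qquad\tilde P_j=2^{-j}\sum_{t=1}^mB_tR_{t-1}.$$

Each of these matrices can be applied to a vector with at most $m$ products. Since $M_jB_tR_{t-1}=R_{t-1}-R_t$, we have $\tilde P_j=P_j(I-R_m)$. Therefore, if $\|R_t\|\leqslant\frac34\|R_{t-1}\|$ for all $t$, then

$$\|\tilde P_j-P_j\|_1\leqslant\|R_m\|\leqslant n(3/4)^{15J}\leqslant n2^{-6J}\leqslant\zeta .$$

For $j=0$, take $B_t=\frac12I$. Then $I-M_0B_t=\frac12A$, and the required decrease holds.

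For $j\geqslant1$, the solvers of lower levels are already available. Choose successively $B_t=\mathrm{FIT}(j-1,R_{t-1},\frac16)$. By (3.7), with $R=R_{t-1}$,

$$R_t=F+\tfrac12P_{j-1}(R_{t-1}-F),\qquad\|F\|\leqslant\tfrac16\|R_{t-1}\|.$$

Hence $\|R_t\|\leqslant(\frac16+\frac7{12})\|R_{t-1}\|=\frac34\|R_{t-1}\|$. The bound on the number of products follows from Lemma 4. □

## 4. Fitted Power Method

Let $A$ satisfy (1.2). Choose the desired contraction factor $q\in[1/n,1]$.

*Preparation.* Construct the solvers of Lemma 5. Set $R_0=I-e_1e^T$ and define

$$B_t=\mathrm{FIT}(J,R_{t-1},q/4),\qquad R_t=(I-LB_t)R_{t-1},\qquad t=1,\dots,m. \tag{4.1}$$

*Iterations.* Extend this sequence periodically by $B_{t+m}=B_t$. Starting from any $x_0\in\Delta_n$, compute

$$x_t=x_{t-1}+B_t(Ax_{t-1}-x_{t-1}),\qquad t\geqslant1. \tag{4.2}$$

We call this scheme the *Fitted Power Method*. Each iteration requires one product. With $B_t=I$, formula (4.2) would be the usual Power Method.

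**Theorem 1.** *Let $A\in\mathcal P_n$ satisfy (1.2), and let $q\in[1/n,1]$. The preparation uses at most $C_0(\ell^7+\ell^6/q^2)$ products, where $C_0\geqslant1$ is an absolute constant. With probability at least $1-\alpha/(16n)$, for all $x_0\in\Delta_n$ and all $t\geqslant0$,*

$$\|x_t-x^*\|_1\leqslant\frac{4n}\alpha\,q^t. \tag{4.3}$$

**Proof.** The cost is given by Lemmas 4 and 5. There are $m(J+1)\leqslant2^{4J}$ calls of FIT. Given the success of all previous calls, each one fails with probability at most $2^{-5J}$. So all of them succeed with probability at least $1-2^{-J}\geqslant1-\alpha/(16n)$. Assume that they do.

For $h\in E_0$, we have $P_Jh\in E_0$. Hence, by (1.2) and (3.1),

$$\alpha\|P_Jh\|_1\leqslant\|LP_Jh\|_1=2^{-J}\|h-P_Jh\|_1\leqslant2^{1-J}\|h\|_1.$$

The columns of $R_0$ belong to $E_0$ and have 1-norm at most 2. Therefore,

$$\|P_JR_0\|_1\leqslant\frac{2^{2-J}}\alpha\leqslant\frac1{4n}\leqslant\frac q4 .$$

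The columns of every $R_t$ belong to $E_0$, and $R_0$ acts on $E_0$ as the identity. Thus $\|P_JR_{t-1}\|=\|P_JR_0R_{t-1}\|\leqslant\frac q4\|R_{t-1}\|$. By (3.7),

$$R_t=F+P_J(R_{t-1}-F),\qquad\|F\|\leqslant\tfrac q4\|R_{t-1}\|.$$

Hence $\|R_t\|\leqslant\frac34q\|R_{t-1}\|$. Since $\|R_0\|\leqslant2n\leqslant(4/3)^m$, we conclude that

$$\|R_t\|_1\leqslant2nq^t\quad(0\leqslant t<m),\qquad\|R_m\|_1\leqslant q^m. \tag{4.4}$$

The residuals $r_t=Ax_t-x_t$ belong to $E_0$ and satisfy $r_t=(I-LB_t)r_{t-1}$. So, for $t=am+b$ with $0\leqslant b<m$, we have $r_t=R_bR_m^ar_0$. As $\|r_0\|_1\leqslant2$, inequalities (4.4) give $\|r_t\|_1\leqslant4nq^t$.

By (3.2), $\langle e,x_t\rangle=1$ for all $t$. Thus $x_t-x^*\in E_0$ and $L(x_t-x^*)=-r_t$. Now (4.3) follows from (1.2). □

Let us divide a budget of $N$ products between the two stages. This gives the upper bound in (1.3).

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $n\geqslant2$, $\alpha\in(0,1)$ and $N\geqslant1$, there is a randomized method that uses at most $N$ products and, for every $A\in\mathcal P_n$ satisfying (1.2), returns $\hat x\in R^n$ such that*

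$$\|\hat x-x^*\|_1\leqslant\left(\frac{C\ln^7(2n/\alpha)}N\right)^{N/2} \tag{4.5}$$

*with probability at least $1-\alpha/(16n)$.*

**Proof.** Take $C=41C_0$. If $N\geqslant n$, we read the matrix and return $x^*$. If $N\leqslant C\ell^7$, the point $\hat x=0$ satisfies (4.5). In the remaining case, apply Theorem 1 with

$$q^2=2C_0\ell^7/N.$$

Since $\ell>1$ and $C\ell^7<N<n$, we have $n^{-1/2}\leqslant q<1$. The preparation costs

$$N_0\leqslant\frac N2\left(q^2+\frac1\ell\right)\leqslant N$$

products. We return $\hat x=x_{N-N_0}$.

Note that $q^2\ln\frac1q\leqslant\frac12$ and $\ln\frac1q\leqslant\frac\ell2$. Hence $N_0\ln\frac1q\leqslant\frac N2$. Also, $\ln(4n/\alpha)\leqslant2\ell\leqslant N$. Therefore, by (4.3),

$$\|\hat x-x^*\|_1\leqslant\exp(3N/2)\,q^N\leqslant(41C_0\ell^7/N)^{N/2}.\qquad\square$$

For $N\geqslant C^{8/7}\ell^8$, the right-hand side of (4.5) is at most $N^{-N/16}$. Thus, for all $n$, $\alpha$ and $\epsilon\leqslant0.1$, accuracy $\epsilon$ is reached with

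$$O\left(\ln^8\frac{2n}\alpha+\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right)$$

products. The dimension and the parameter $\alpha$ appear only in the additive term.

## 5. Lower complexity bounds

Let us show that the factor $N^{-N/2}$ in (4.5) has the best possible exponent. In this section, a method is any measurable adaptive rule, possibly depending on a random seed. We extend it arbitrarily to sequences of answers that cannot occur. The hard instances are Google matrices $(1-\alpha)\bar A+\alpha ue^T$, with $\alpha$ and $u$ known to the method.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1)$, $N\geqslant1$ and $n\geqslant4(N+1)$. For every randomized method making at most $N$ multiplications by $A$ or $A^T$, there is a Google matrix with damping coefficient $\alpha$ on which, with probability at least $9/10$,*

$$\|\hat x-x^*\|_1\geqslant\left(\frac{c(1-\alpha)^2}N\right)^{(N+1)/2}. \tag{5.1}$$

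**Proof.** Put $K=N+1$, and assume first that $n=4K$. Let $u=e/n$ and $\Pi=I-ee^T/n$. Let $W\in R^{n\times n}$ have independent entries, uniform on $[-1,1]$. The entries of $\Pi W$ lie in $[-2,2]$, and its columns have zero sums. So $\bar A=ue^T+\frac1{2n}\Pi W$ is stochastic. The corresponding Google matrix is

$$A=ue^T+H,\qquad H=\beta\,\Pi W,\qquad\beta=\frac{1-\alpha}{8K}.$$

The spectral norm of $H$ is at most $\frac12$, and $(I-H)x^*=u$.

Fix the seed of the method. We let it multiply directly by $W$ or $W^T$, which only adds information. We treat $\hat x$ as one more query to $W$. After orthonormalizing the queries to $W$ and adding extra ones at the end, we may assume that they are exactly $K$ orthonormal vectors $v_1,\dots,v_K$, whose span contains $\hat x$. There are at most $N$ queries to $W^T$.

Denote $w_t=(I-H)v_t$, so that $\|w_t\|_2\leqslant\frac32$. Let $\rho_t$ be the distance from $w_t$ to the span of $u,w_1,\dots,w_{t-1}$. Computing in two ways the volume spanned by $u,w_1,\dots,w_K$, we get

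$$\frac32\|\hat x-x^*\|_2\geqslant\|(I-H)\hat x-u\|_2\geqslant\operatorname{dist}(u,\operatorname{span}\{w_1,\dots,w_K\})\geqslant\|u\|_2\prod_{t=1}^K\frac{\rho_t}{\|w_t\|_2}. \tag{5.2}$$

Just before $Wv_t$ is revealed, choose a subspace $S_t$ of dimension $2K$ orthogonal to $u$, $v_t$, $w_1,\dots,w_{t-1}$, and to all previous queries to $W^T$. This is possible, since these are at most $2K$ known vectors. Let $\chi_t$ be the length of the projection of $Wv_t$ onto $S_t$. Then

$$\rho_t\geqslant\beta\chi_t. \tag{5.3}$$

Suppose for a moment that $W$ is Gaussian. Given the previous answers, the block of $W$ between the orthogonal complements of the previous right and left queries is still Gaussian. Indeed, each query reveals at most one column or one row of this block, in a basis determined by the past (this type of argument is standard; compare with [1]). Hence $\chi_1^2,\dots,\chi_K^2$ are independent chi-square variables with $2K$ degrees of freedom. By Stirling's formula, for an absolute constant $C_1$,

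$$\mathbb E\chi_t^{-K}=2^{-K/2}\,\frac{\Gamma(K/2)}{\Gamma(K)}\leqslant\left(\frac{C_1}{\sqrt K}\right)^K.$$

By Markov's inequality, for any $\theta>0$, the event

$$\prod_{t=1}^K\chi_t\leqslant(\theta\sqrt K)^K \tag{5.4}$$

has Gaussian probability at most $(C_1\theta)^{K^2}$.

The uniform density on $[-1,1]$ is at most three times the standard normal density, and $W$ has $16K^2$ entries. So, for the uniform $W$, the probability of (5.4) is at most $(3^{16}C_1\theta)^{K^2}$. Choose $\theta=1/(10\cdot3^{16}C_1)$. Then (5.2) and (5.3) give, with probability at least $9/10$,

$$\|\hat x-x^*\|_1\geqslant\frac1{3\sqrt K}\left(\frac{(1-\alpha)\theta}{12\sqrt K}\right)^K.$$

Since $3\sqrt K\leqslant3^K$ and $K\leqslant2N$, this implies (5.1). The estimate holds for every seed. By averaging, it holds for some fixed $W$ with probability at least $9/10$ over the seed.

If $n>4K$, extend $u$ by zeros, and add states whose rows are zero and whose columns equal $u$. They give no information on $W$ and carry no stationary mass. □

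Together, Theorems 2 and 3 determine the leading constant in the complexity of high-accuracy solutions.

**Corollary 1.** *Let $n$, $\alpha\leqslant\frac12$ and $\epsilon\to0$ vary so that $\ln(1/\epsilon)\leqslant n$ and $\ln\ell=o(\ln\ln(1/\epsilon))$. Then the least number of products that guarantees accuracy $\epsilon$ with probability at least $2/3$ is*

$$(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

*This holds both for the class (1.2) and for the Google matrices, with or without access to $A^T$.*

**Proof.** Put $\Lambda=\ln(1/\epsilon)$ and $N=\lfloor a\Lambda/\ln\Lambda\rfloor$, with $a>0$ fixed. Eventually $4(N+1)\leqslant n$. The logarithms of the right-hand sides of (4.5) and (5.1) are both $-(\frac a2+o(1))\Lambda$. So any $a>2$ is sufficient, and no $a<2$ is. □

It remains to explain why the logarithmic factor in (4.5) cannot be dropped. We adapt the pointer-chasing argument of Nisan and Wigderson [12].

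**Proposition 1.** *There is an absolute constant $C_2$ such that, for $\alpha\in(0,1)$, $N\geqslant1$ and $\ln n\geqslant C_2N\ln(2N)$,*

$$\mathcal E_N(n,\alpha)\geqslant\tfrac12(1-\alpha)^{N+1}.$$

**Proof.** Let $D=C_3N^5$, where $C_3$ is a large absolute integer, and let $\nu=D^{N+2}$. For a suitable $C_2$, we have $n\geqslant\nu$. So we can choose disjoint layers of states, numbered $0,\dots,N+1$, of sizes $d_0=1$ and $d_t=D^{N+2-t}$ for $t\geqslant1$.

For $t=0,\dots,N$, choose independently a uniformly random map $f_t$ from layer $t$ to layer $t+1$ and a Gaussian $d_{t+1}\times d_t$ matrix $W_t$. Let $F_t$ be the 0/1 matrix of $f_t$, and put

$$Z_t=(1-1/D)F_t+\nu^{-3}W_t.$$

Let $\bar A$ map layer $t$ to layer $t+1$ by the block

$$\Pi Z_t+\frac{ee^T}{d_{t+1}}=\left(1-\frac1D\right)F_t+\frac{ee^T}{Dd_{t+1}}+\nu^{-3}\Pi W_t,$$

where $\Pi$ subtracts the mean from each column. All other states are absorbing. With probability at least $9/10$, all entries of all $W_t$ lie in $[-\nu,\nu]$. On this event, each block dominates $(1-1/D)F_t$ entrywise, so $\bar A$ is stochastic.

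Let $u$ be concentrated at the state $p_0$ of layer 0, and put $p_{t+1}=f_t(p_t)$. On the same event, the stationary state of $(1-\alpha)\bar A+\alpha ue^T$ has mass $(1-\alpha)^{N+1}$ in the last layer. A fraction of at least $(1-1/D)^{N+1}\geqslant\frac34$ of this mass is at $p_{N+1}$. So an error below $\frac12(1-\alpha)^{N+1}$ identifies $p_{N+1}$. We show that a deterministic method can guess $p_{N+1}$ with probability at most $1/10$. By averaging, every randomized method then succeeds with probability at most $1/9$ on some Google matrix, which proves the claim.

We give the method additional information. Its $s$th query reveals the pair $(f_{s-1},W_{s-1})$ and the vectors $y_{s,t}=Z_tv_{s,t}$ for $t\geqslant s$, where the vectors $v_{s,t}$ are chosen before this query. We may assume that $v_{1,t},\dots,v_{t,t}$ are orthonormal. Let $\mathcal H_s$ be the history after $s$ queries. Each observation depends only on the past and on one pair $(f_t,W_t)$. Therefore these pairs remain independent conditionally on $\mathcal H_s$.

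Each coordinate of $y_{s,t}$ is a number of absolute value at most $\sqrt{d_t}$, plus fresh Gaussian noise of variance $\nu^{-6}$. By the chain rule and the capacity bound for a Gaussian channel, the mutual information satisfies

$$I(f_t;\mathcal H_t)\leqslant\tfrac12Nd_{t+1}\ln(1+d_t\nu^6)\leqslant4Nd_{t+1}\ln\nu,\qquad 1\leqslant t\leqslant N.$$

Let $\phi_t(j)$ be the total variation distance between the law of $f_t(j)$ given $\mathcal H_t$ and the uniform law. The values $f_t(j)$ are initially independent, so $\sum_jI(f_t(j);\mathcal H_t)\leqslant I(f_t;\mathcal H_t)$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\,\frac1{d_t}\sum_j\phi_t(j)\leqslant\xi\overset{\rm def}{=}\sqrt{2N\ln\nu/D}.$$

The function $\phi_t$ is determined by $\mathcal H_{t-1}$ and $y_{t,t}$. Given $\mathcal H_{t-1}$, it is therefore independent of $p_t=f_{t-1}(p_{t-1})$, whose law is within $\phi_{t-1}(p_{t-1})$ of uniform. Hence

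$$\mathbb E\phi_t(p_t)\leqslant\mathbb E\phi_{t-1}(p_{t-1})+\xi,\qquad\phi_0=0.$$

So the probability of guessing $p_{N+1}$ from $\mathcal H_N$ is at most $1/D+N\xi$. This is at most $1/10$ when $C_3$ is large. □

Thus, for a fixed $\alpha$, the factor $\ln^7(2n/\alpha)$ in (4.5) cannot be replaced by any quantity of order $o(\ln n/\ln\ln n)$. The estimate (1.1) is optimal within a factor of four while $N$ is below a small multiple of $\ln n/\ln\ln n$, and the superlinear rate (4.5) takes over after polylogarithmically many products. The exact location of this transition remains open.
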